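# Exponential and polynomial complexity of derivative-free linesearches for nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of reaching approximate Clarke–Jahn stationarity with derivative-free linesearches, for a Lipschitz function on a box in $\mathbb R^n$. We first give a lower bound for the algorithms DFN$_{simple}$ and CS-DFN of Fasano, Liuzzi, Lucidi and Rinaldi, run with independent uniform directions and without their optional improvement step. On an explicit norm, from every starting point in a unit ball, they need exponentially many iterations in $n$ with probability at least $3/4$. We then show that this cost is avoidable and that dense directions are not needed. We construct a descent method that searches one random coordinate at a time, only compares function values, and moves to the worst of the improving points it has sampled. From a randomly perturbed starting point, it reaches approximate stationarity in the sense of Goldstein, in expectation, after polynomially many function evaluations. This holds for every Lipschitz function.

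*Key words:* Derivative-free optimization, Lipschitz optimization, Coordinate search, Complexity bounds, Clarke–Jahn stationarity

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad \text{s.t.}\quad x\in X=\{x\in\mathbb R^n: l\le x\le u\}, \tag{1}$$

where $l<u$ are finite, $f$ is $L$-Lipschitz on $X$, and only values of $f$ are available.

A finite set of directions may miss every descent direction of a nonsmooth function [10]. For this reason the methods of [1, 6, 16] use directions that become dense in the unit sphere. In [6] they are combined with an extrapolating linesearch, and limit points are shown to be Clarke–Jahn stationary under a density assumption. No rate is given.

The known general bounds for methods of this type are exponential in $n$. In [14], an extrapolation-based search with random directions reaches an $(r,\varepsilon)$-stationary point in the sense of Goldstein [7] after $O(\varepsilon^{1-n}\max\{r^{-2},\varepsilon^{-2}\})$ tested points in expectation. The bound for random exploration in [8] is also exponential. In [9] it is shown that direct search with too few random directions may fail to converge at all. Polynomial bounds are known for randomized smoothing methods [12], which follow estimated gradients and allow $f$ to increase. Deterministic methods have exponential worst-case cost [4, 11].

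A descent method with random directions obviously waits exponentially long if it starts exactly on a narrow ridge. Such starting points form a null set, however. We therefore ask whether the methods of [6] are slow from ordinary starting points, and whether any descent linesearch with directions chosen independently of $f$ can be fast. Our answers use a measure $\sigma_r$, which is Goldstein's measure adapted to the bounds.

- **Lower bound (Proposition 3.3).** Run DFN$_{simple}$ or CS-DFN with any fixed parameters, independent uniform directions and no optional improvement step. On a suitable norm, from every point of a unit ball, they need $\Omega((2\varepsilon)^{1-n})$ iterations to reach $\sigma_1<\varepsilon$, with probability at least $3/4$. Here $n$ is large, and $\varepsilon$ is at most a small constant for DFN$_{simple}$ and at most a small multiple of $n^{-3/2}$ for CS-DFN.
- **Polynomially many linesearches (Propositions 4.2 and 4.3).** Let $x_0$ have density at most $e^H/|X|$ and expected optimality gap at most $\Delta$. For every Lipschitz $f$, a simple coordinate descent method brings the mean of $\sigma_r$ over its iterates to at most $\varepsilon$ within $O\big(n^{5/2}L^2\Delta/(r\varepsilon^3)+nL^2H/\varepsilon^2\big)$ linesearches. With a growing sample size, it almost surely has a Clarke–Jahn stationary limit point.
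- **Polynomially many evaluations (Proposition 4.9).** Under the same assumptions, a refined coordinate descent method needs a number of function evaluations polynomial in $n$, $L/\varepsilon$, $\Delta/(Lr)$ and $H$.

To our knowledge, these are the first polynomial bounds on general Lipschitz functions for descent linesearches whose directions do not depend on $f$. They apply in particular to the exact penalty problem by which [6] handles nonlinear constraints. The last polynomial has high degree and does not compete with the evaluation count of [12].

Several ingredients have precedents. Choosing the least improving move is known as *reluctant* dynamics in the study of spin glasses [15], and we keep that name. Sampling improving points on a random line is the basis of Improving Hit-and-Run [17]. Randomly placed windows are used in slice sampling [13]. Our example is a sharp ridge, on which evolution strategies are known to stagnate [3]. Deducing stationarity from a finite entropy budget parallels the analysis of Langevin sampling in [2]. Lemma 4.6 is an elementary form of quantitative differentiation [5].

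Section 2 collects preliminary results. Section 3 proves the lower bound, and Section 4 presents and analyzes the coordinate methods. Section 5 draws conclusions, and two technical proofs are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for the Lebesgue measure of a set $E$, and $\mathrm{KL}$ for relative entropy. Gradients are taken only at interior points of $X$ where $f$ is differentiable, which is almost every point.

## 2. Preliminary results

Let $D(x)$ be the cone of feasible directions at $x\in X$. As in [6], $x$ is *Clarke–Jahn stationary* if

$$f^\circ(x;d)=\limsup_{\substack{y\to x,\ t\downarrow0\\ y,\ y+td\in X}}\frac{f(y+td)-f(y)}{t}\ge0\qquad\text{for all } d\in D(x).$$

We quantify this condition as follows.

**Definition 2.1.** For $r>0$, let $D_r(x)$ be the cone of vectors $d$ with $d_i\ge0$ if $x_i<l_i+r$ and $d_i\le0$ if $x_i>u_i-r$. Set

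$$\sigma_r(x)=\max_{d\in D_r(x),\ \|d\|\le1}\ \ \inf_{\|y-x\|<r}\ -\nabla f(y)^\top d .$$

We have $0\le\sigma_r\le L$, and $\sigma_r$ is nonincreasing in $r$. At distance at least $r$ from the boundary, $\sigma_r(x)$ is the distance from the origin to the convex hull of the gradients within distance $r$ of $x$. This is Goldstein's measure.

**Lemma 2.2.** *If $\bar x$ is not Clarke–Jahn stationary, there are $r,c>0$ and a neighborhood of $\bar x$ in $X$ that contains no stationary point and on which $\sigma_r\ge c$.*

**Proof.** Take a unit $d\in D(\bar x)$ with $f^\circ(\bar x;d)<-c<0$. Near $\bar x$, all feasible difference quotients along $d$ with small step are at most $-c$, and hence $\nabla f^\top d\le -c$. Also $d\in D_r(x)\subseteq D(x)$ for $x$ near $\bar x$ and $r$ small. □

The next lemma joins the local descent directions into a Lipschitz field, which is used only in the analysis.

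**Lemma 2.3.** *For each $r>0$ there is a map $W:X\to\mathbb R^n$ such that:*

*(i) $\|W\|\le1$ and $W$ is $(4\sqrt n/r)$-Lipschitz;*

*(ii) $-\nabla f(y)^\top W(x)\ge\sigma_r(x)$ whenever $\|y-x\|\le r/4$;*

*(iii) $W_i(x)\ge0$ if $x_i\le l_i+r/4$, and $W_i(x)\le0$ if $x_i\ge u_i-r/4$.*

**Proof.** Let $d(z)$ be a measurable selection of maximizers in the definition of $\sigma_{r/2}(z)$. Let $\hat z$ denote the projection of $z$ on $X$. Define $W(x)$ as the mean of $d(\hat z)$ over the ball $\|z-x\|<r/4$.

For such $z$ we have $\|\hat z-x\|<r/4$. This gives (iii), and also $-\nabla f(y)^\top d(\hat z)\ge\sigma_{r/2}(\hat z)\ge\sigma_r(x)$, which gives (ii).

Let $\kappa_n$ be the volume of the unit ball. The symmetric difference of the balls centered at $x$ and $x'$ has relative volume at most $8\kappa_{n-1}\|x-x'\|/(\kappa_n r)$. Since $\kappa_{n-1}/\kappa_n\le\sqrt n/2$, (i) follows. □

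Given $x$ and a coordinate $i$, let $\varphi(t)$, for $t\in[l_i,u_i]$, be the value of $f$ when $x_i$ is replaced by $t$. We say that $t'$ *precedes* $t$, and write $t'\prec t$, if

$$\varphi(t')<\varphi(t),\qquad\text{or}\qquad \varphi(t')=\varphi(t)\ \text{ and }\ t'<t .$$

**Lemma 2.4.** *Let $I\subseteq[l_i,u_i]$ be an interval and let $m(t)=|\{t'\in I:t'\prec t\}|$.*

*(i) The map $m$ sends Lebesgue measure on $I$ to Lebesgue measure on $[0,|I|]$.*

*(ii) For almost every $t$ with $\varphi'(t)\ne0$, we have $m(t)=|\{t'\in I:\varphi(t')<\varphi(t)\}|$.*

**Proof.** For $0\le z\le|I|$, the order has an initial segment of measure $z$, consisting of a set $\{\varphi<c\}$ and a left part of $\{\varphi=c\}$. We have $m\le z$ on this segment and $m\ge z$ off it. Thus $|\{m<z\}|\le z\le|\{m\le z\}|$, which proves (i). For (ii), only countably many level sets have positive measure, and $\varphi'=0$ almost everywhere on each level set. □

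We also use the chain rule for Lipschitz functions of one variable. If $\rho$ is bounded, Borel and zero for large arguments, and $\Gamma(c)=\int_c^\infty\rho$, then

$$(\Gamma\circ\varphi)'=-\rho(\varphi)\,\varphi'\quad\text{almost everywhere.}\tag{2}$$

The upper bounds require a random starting point.

**Assumption 1.** *The point $x_0\in X$ has density at most $e^H/|X|$, and $\mathbb E f(x_0)-\min_X f\le\Delta$.*

A uniform point of $X$ has $H=0$. Randomizing each coordinate of a given point over a fraction $\xi$ of its range gives $H=n\log(1/\xi)$. Hence even an exponentially small perturbation keeps $H$ polynomial.

The last lemma says that steps which hardly compress volume reveal little about the direction they used.

**Lemma 2.5.** *Let Assumption 1 hold and let $\pi$ be the uniform law on $X$. Let $x_{k+1}$ be drawn from a Markov kernel $P_{k,\omega_k}(x_k,\cdot)$, where $\omega_k$ is independent of the past. Suppose that $\pi P_{k,\omega}\le e^{\tau_k}\pi$ for every $\omega$. Let $\nu_k$ be the law of $x_k$, and let $\iota_k$ be the mutual information of $x_{k+1}$ and $\omega_k$. Then*

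$$\nu_N\le \exp\Big(H+\sum_{k<N}\tau_k\Big)\pi,\qquad \sum_{k<N}\iota_k\le H+\sum_{k<N}\tau_k .$$

**Proof.** The first bound follows by induction. The chain rule for relative entropy, the hypothesis and the data processing inequality give

$$\mathrm{KL}(\nu_{k+1}\|\pi)+\iota_k=\mathbb E_\omega\mathrm{KL}(\nu_kP_{k,\omega}\|\pi)\le\mathbb E_\omega\mathrm{KL}(\nu_kP_{k,\omega}\|\pi P_{k,\omega})+\tau_k\le\mathrm{KL}(\nu_k\|\pi)+\tau_k .$$

Sum over $k$, using $\mathrm{KL}(\nu_0\|\pi)\le H$ and $\mathrm{KL}(\nu_N\|\pi)\ge0$. □

## 3. The case of dense directions

### 3.1. The algorithms and the example

The algorithms of [6] have parameters $\theta,\delta\in(0,1)$ and $\gamma,\eta>0$. Given a point $x$ and a unit direction $d$, a step $t$ *passes* if the projection of $x+td$ on $X$ has value at most $f(x)-\gamma t^2$.

The *Projected Continuous Search* with trial step $\tilde\alpha$ tests $t=\tilde\alpha$ and, if that fails, $t=-\tilde\alpha$. If both fail, it keeps $x$ and replaces $\tilde\alpha$ by $\theta\tilde\alpha$. Otherwise it divides $t$ by $\delta$ as long as the result passes. It then takes the last passing step $t$ and replaces $\tilde\alpha$ by $|t|$.

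Iteration $k$ of DFN$_{simple}$ is one such search along a direction $d_k$. Iteration $k$ of CS-DFN first searches the $n$ coordinates in turn. These searches have their own trial steps $\tilde\alpha_k^i$ and accepted steplengths $\alpha_k^i$, follow the same test and update, and truncate steps at the bounds. The search along $d_k$ follows only if $\max_i\{\alpha_k^i,\tilde\alpha_k^i\}\le\eta$. Otherwise $\tilde\alpha$ is unchanged.

Both algorithms may end an iteration at any point that is no worse. This option could hide an arbitrary method, so we omit it. We take all initial trial steps in $(0,1]$, as in the experiments of [6], and we take the $d_k$ independent and uniform on the sphere.

Let $v=n^{-1/2}(1,\dots,1)^\top$ and consider

$$f(x)=h(x)+\varepsilon|v^\top x|,\qquad h(x)=\|x-(v^\top x)v\|,\qquad X=[-4/\varepsilon,4/\varepsilon]^n. \tag{3}$$

For $\varepsilon\le1$, this $f$ is a $\sqrt2$-Lipschitz norm and $f(x)\ge\varepsilon\|x\|$. We start with $\|x_0-v/\varepsilon\|\le1$, so $h\le f\le3$ along the run. Since $f\ge4$ outside the interior of $X$, projection never changes the outcome of a test.

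In this section $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\theta,\delta,\gamma,\eta$. We assume that $n$ is large and $\varepsilon$ is small in terms of these parameters.

### 3.2. The lower bound

The idea is that the algorithms use up the available decrease by approaching the axis $\mathbb Rv$, before they have moved far along it.

For a point $x$ with $h=h(x)$ and a unit vector $d$, put

$$a=v^\top d,\qquad w=\sqrt{1-a^2},\qquad b=d^\top\big(x-(v^\top x)v\big)/h,\qquad A=3h(|a|+|b|)/w^2,$$

with $b=0$ if $h=0$. We call $d$ *exceptional* if $w<2\varepsilon$.

**Lemma 3.1.** *If $d$ is not exceptional and $f(x+td)\le f(x)$, then*

$$h(x+td)\le h+\varepsilon|at|\le3h,\qquad |t|\le\frac{2h}{w-\varepsilon},\qquad |t|\le A .$$

*A uniform $d$ is exceptional with probability at most $(2\varepsilon)^{n-1}$. Moreover, $\mathbb EA^2\le C_0^2h^2/n$ for an absolute constant $C_0$.*

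**Proof.** The inequality $h(x+td)\le h+\varepsilon|at|$ follows from (3). Together with $h(x+td)\ge w|t|-h$, it gives $|t|\le2h/(w-\varepsilon)$, and hence $\varepsilon|at|\le2h$. Squaring it and using

$$h(x+td)^2=h^2+2hbt+w^2t^2 \tag{4}$$

gives $|t|(w^2-\varepsilon^2a^2)\le2h(|b|+\varepsilon|a|)$. Thus $|t|\le A$.

For uniform $d$, the variable $w^2$ has density proportional to $z^{(n-3)/2}(1-z)^{-1/2}$ on $(0,1)$. Rescaling $z$ shows that $\mathbb P(w<\lambda)\le\lambda^{n-1}$ for $\lambda\le1$. Also $\mathbb Ew^{-8}$ is bounded for $n\ge10$, and $\mathbb Ea^4,\mathbb Eb^4\le3/n^2$. The Cauchy–Schwarz inequality now bounds $\mathbb EA^2$. □

**Lemma 3.2.** *There are $c_1,c_2>0$, depending only on $\theta,\delta,\gamma$, with the following property. Let $\Phi(x,\tilde\alpha)=f(x)+c_1\tilde\alpha/\sqrt n$. If $f(x)\le3$ and the Projected Continuous Search along a uniform $d$ produces $(x^+,\tilde\alpha^+)$, then*

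$$\mathbb E\big[\Phi(x^+,\tilde\alpha^+)\,\mathbf 1_{w\ge2\varepsilon}\big]\le\Phi(x,\tilde\alpha)-c_2h/n .$$

**Proof.** Put $\Lambda=C_0\sqrt{2/(1-\theta)}$. A successful search along a nonexceptional direction has $\tilde\alpha\le\tilde\alpha^+\le A$. We distinguish two cases.

1) Suppose $\tilde\alpha\ge\Lambda h/\sqrt n$. Then

$$\mathbb E[\tilde\alpha^+\mathbf 1_{w\ge2\varepsilon}]\le\theta\tilde\alpha+\frac{\mathbb EA^2}{\tilde\alpha}\le\frac{1+\theta}2\,\tilde\alpha\le\tilde\alpha-\frac{(1-\theta)\Lambda h}{2\sqrt n}.$$

Since $f$ does not increase, the claim holds in this case for any fixed $c_1>0$.

2) Suppose $\tilde\alpha<\Lambda h/\sqrt n$. Then $\mathbb E[\tilde\alpha^+\mathbf 1_{w\ge2\varepsilon}]\le\tilde\alpha+C_0h/\sqrt n$. It suffices to show that $f$ decreases by at least $ch/n$ in expectation, because $c_1$ can then be chosen small.

Choose $j\ge0$ such that $\alpha=\tilde\alpha\delta^{-j}$ satisfies $\Lambda\le\alpha\sqrt n/h<\Lambda/\delta$. Put $\beta=\alpha(\gamma+1/(2h))$ and $\kappa=(1/\delta-1)/3$. As $h\le3$, the number $\sqrt n\beta$ lies in a fixed compact subset of $(0,\infty)$. The density of $\sqrt n(a,b)$ converges locally uniformly to the standard Gaussian density. Therefore the event

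$$|a|\le n^{-1/2},\qquad(1+\kappa)\beta\le-b\le(1+2\kappa)\beta$$

has probability at least $c$. On this event $d$ is not exceptional, and expanding the square root of (4) gives, for $0\le t\le\alpha/\delta$,

$$f(x+td)-f(x)+\gamma t^2=bt+\beta t^2/\alpha+O\big((\varepsilon+1/n)h/n\big).$$

Since $\alpha\beta\ge\Lambda^2h/(2n)$, the error is at most $\kappa\alpha\beta/2$ in absolute value. The left side is thus at most $-\kappa\alpha\beta/2$ at $t=\alpha$, and it is positive at $t=\alpha/\delta$. By convexity all steps in $(0,\alpha]$ pass. The search therefore returns $\alpha$, and $f$ decreases by at least $\kappa\Lambda^2h/(4n)$. □

We can now prove the main result of this section.

**Proposition 3.3.** *Fix $\theta,\delta,\gamma,\eta$. There is a constant $C$ such that the following holds for $n\ge C$ and $0<\varepsilon\le1/C$. Run either algorithm as in Section 3.1 on problem (3), from any $x_0$ with $\|x_0-v/\varepsilon\|\le1$. Then, for every $N$,*

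$$\mathbb P\big(f(x_k)\ge\tfrac12\ \text{ and }\ \sigma_1(x_k)\ge\varepsilon\ \text{ for all }k\le N\big)\ \ge\ 1-C\chi_n\varepsilon-N(2\varepsilon)^{n-1},$$

*where $\chi_n=1$ for DFN$_{simple}$ and $\chi_n=n^{3/2}$ for CS-DFN.*

**Proof.** Draw $d_k$ at every iteration, whether or not it is used. Let $k^*$ be the first index for which $d_k$ is exceptional. Let $y_k$ be the point from which the search along $d_k$ would start. Both $y_k$ and the decision to perform that search are determined before $d_k$ is drawn.

We first count the iterations in which CS-DFN skips this search. Sufficient decrease gives $\sum_{k,i}(\alpha_k^i)^2\le3/\gamma$. From $(\tilde\alpha_{k+1}^i)^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2$ we get

$$\sum_{k,i}(\tilde\alpha_k^i)^2\le\frac{n+3/\gamma}{1-\theta^2}.$$

Hence at most $Cn$ searches are skipped. Coordinate searches do not increase $\Phi$. Summing Lemma 3.2 over the searches performed, and using $h\le3$ for those skipped, we obtain for both algorithms

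$$\sum_k\mathbb E\big[h(y_k)\mathbf 1_{k\le k^*}\big]\le Cn. \tag{5}$$

Let $V$ be the total variation of $v^\top x$ during the iterations $k<k^*$. By Lemma 3.1, the search along $d_k$ contributes at most $\mathbb E[A|a|]\le C_0h(y_k)/n$ in conditional expectation. By (5), these searches contribute at most $C$ to $\mathbb EV$.

For CS-DFN we may assume $\varepsilon\sqrt n\le1$, since otherwise the claim is trivial. A coordinate direction has $|a|=n^{-1/2}$ and $w-\varepsilon\ge2/3$. By Lemma 3.1, a coordinate step changes $v^\top x$ by at most $3h/\sqrt n$ and multiplies $h$ by at most $1+3/n$. The sweep in iteration $k$ therefore contributes at most $3e^3\sqrt n\,h(x_k)$ to $V$. Moreover, $h(x_k)\le3h(y_{k-1})$ for $1\le k\le k^*$. By (5), all sweeps together contribute at most $Cn^{3/2}$ to $\mathbb EV$.

Thus $\mathbb EV\le C\chi_n$. By Markov's inequality and Lemma 3.1, with the stated probability we have $V\le1/(4\varepsilon)$ and $k^*\ge N$. On this event $v^\top x_k\ge1/(2\varepsilon)>1$ for all $k\le N$. Hence $f(x_k)\ge1/2$, and the direction $-v$ shows that $\sigma_1(x_k)\ge\varepsilon$. □

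**Remark 3.4.** If $x_0$ is uniform in the ball above, Assumption 1 holds with $\Delta=3$ and $H=O(n\log(n/\varepsilon))$. On this same instance, the methods of Section 4 therefore have cost polynomial in $n$ and $1/\varepsilon$. Their assumption on the starting point cannot be dropped: by Lemma 3.1, every nonzero coordinate step from a point of the axis increases $f$.

## 4. The case of coordinate directions

We return to an arbitrary $L$-Lipschitz function on an arbitrary box. We write $\Delta_k=\mathbb E[f(x_k)-f(x_{k+1})]$. Both methods below satisfy $f(x_{k+1})\le f(x_k)$, so $\Delta_k\ge0$ and $\sum_k\Delta_k\le\Delta$.

### 4.1. A simple reluctant algorithm

Our first method is the following Reluctant Coordinate Search.

> **Algorithm RCS$_{simple}$**
>
> **Data.** $x_0\in X$ and integers $M_k\ge2$.
>
> **For** $k=0,1,\dots$
>
> 1. Draw $i=i_k$ uniformly from $\{1,\dots,n\}$.
> 2. Draw independent uniform points of $[l_i,u_i]$ until $M_k$ of them precede $(x_k)_i$.
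> 3. Obtain $x_{k+1}$ by replacing $(x_k)_i$ with the last of these $M_k$ points in the order $\prec$.
>
> **End For**

Step 2 ends almost surely unless the predecessors of $(x_k)_i$ have measure zero. By Lemma 2.4 this concerns a null set of points, where we let the method stay put by convention.

The analysis rests on two facts. First, the derivative along the coordinate just searched nearly averages to zero, because upward and downward crossings of a level cancel. Second, the step hardly compresses volume, so the new point is nearly independent of which coordinate was searched. The cancellation therefore holds for all coordinates at once.

**Lemma 4.1.** *Under Assumption 1, Lemma 2.5 applies to RCS$_{simple}$ with $\omega_k=i_k$ and $\tau_k=1/(M_k-1)$. Moreover, for $r>0$ and $0<\lambda\le1$,*

$$\mathbb E\sigma_r(x_{k+1})\le\frac{4n^{3/2}M_k\Delta_k}{r}+\frac{nL\,\iota_k}{\lambda}+\lambda L. \tag{6}$$

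**Proof.** Fix the line, put $M=M_k$, and let $m$ be as in Lemma 2.4 with $I=[l_i,u_i]$. From the current coordinate $t_0$, the new coordinate $t$ has density $Mm(t)^{M-1}/m(t_0)^M$ on $\{t\prec t_0\}$. By Lemma 2.4(i), the integral of this density over $t_0$ is at most

$$\int_{m(t)}^\infty Mm(t)^{M-1}z^{-M}\,dz=\frac M{M-1}\le e^{1/(M-1)} .$$

Fubini's theorem gives the first claim. In particular, $f$ is almost surely differentiable at each iterate.

Now fix $t_0$ and let $F(c)=|\{\varphi<c\}|$. Define $\rho(c)=MF(c)^{M-1}/m(t_0)^M$ for $c<\varphi(t_0)$, and $\rho(c)=0$ otherwise. By Lemma 2.4(ii), the density of $t$ equals $\rho(\varphi(t))$ almost everywhere on $\{\varphi'\ne0\}$. Let $w(t)$ be the value of $W_i$ along the line, with $W$ from Lemma 2.3. By (2),

$$\mathbb E[-\varphi'(t)w(t)]=\big[w\,\Gamma(\varphi)\big]_{l_i}^{u_i}-\int_{l_i}^{u_i} w'\,\Gamma(\varphi)\le\frac{4\sqrt n}r\int_{l_i}^{u_i}\Gamma(\varphi),$$

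because $\Gamma\ge0$ and $w(u_i)\le0\le w(l_i)$. Since $\mathbb P(\varphi(t)<c)=(F(c)/m(t_0))^M$ for $c\le\varphi(t_0)$, we have

$$\int_{l_i}^{u_i}\Gamma(\varphi)=\int\rho(c)F(c)\,dc=M\,\mathbb E[\varphi(t_0)-\varphi(t)] .$$

Put $T(y,i)=-n\,\partial_if(y)W_i(y)$. We have shown that

$$\mathbb ET(x_{k+1},i_k)\le4n^{3/2}M\Delta_k/r .\tag{7}$$

For fixed $y$ and uniform $i$, we have $\mathbb E_iT\ge\sigma_r(y)$, $|T|\le nL$ and $\mathbb E_iT^2\le nL^2$. Put $\lambda'=\lambda/(nL)$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives

$$\log\mathbb E_ie^{-\lambda'T}\le-\lambda'\sigma_r(y)+\lambda'^2nL^2 .$$

Apply the entropy inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^g$, taking for $\nu$ the conditional law of $i_k$ given $x_{k+1}=y$ and for $\nu'$ the uniform law. Averaging over $y$ yields

$$-\lambda'\,\mathbb ET(x_{k+1},i_k)\le\iota_k-\lambda'\,\mathbb E\sigma_r(x_{k+1})+\lambda'^2nL^2 .$$

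Together with (7), this proves (6). □

**Proposition 4.2.** *Let Assumption 1 hold, and let $r>0$ and $0<\varepsilon\le L$. Run RCS$_{simple}$ with $M_k=M=1+\lceil18nL^2/\varepsilon^2\rceil$. Then, for every positive integer $N\ge M\max\{H,\ 12n^{3/2}\Delta/(r\varepsilon)\}$,*

$$\frac1N\sum_{k=1}^N\mathbb E\sigma_r(x_k)\le\varepsilon .$$

**Proof.** By Lemma 2.5, the mean of $\iota_0,\dots,\iota_{N-1}$ is at most $2/(M-1)\le\varepsilon^2/(9nL^2)$. Average (6) with $\lambda=\varepsilon/(3L)$. Each of the three terms is at most $\varepsilon/3$. □

The same inequality gives an asymptotic result without any density condition on the directions.

**Proposition 4.3.** *Let Assumption 1 hold, and let $\mathcal S$ be the set of Clarke–Jahn stationary points. Run RCS$_{simple}$ with $M_k=2+\lfloor\sqrt k\rfloor$. Then $N^{-1}\sum_{k=1}^N\mathbb E\,\mathrm{dist}(x_k,\mathcal S)\to0$. In particular, almost surely some limit point of $\{x_k\}$ belongs to $\mathcal S$.*

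**Proof.** The averages of $\iota_k$ and of $M_k\Delta_k$ tend to zero. Since $\lambda$ is arbitrary in (6), the averages of $\mathbb E\sigma_r(x_k)$ tend to zero for every $r>0$.

The set $\mathcal S$ contains the minimizers, and it is closed by Lemma 2.2. By the same lemma and compactness, for each $\xi>0$ there are $r,c>0$ such that $\sigma_r\ge c$ wherever $\mathrm{dist}(\cdot,\mathcal S)\ge\xi$. As $X$ is bounded, the first claim follows. Fatou's lemma then gives $\liminf_k\mathrm{dist}(x_k,\mathcal S)=0$ almost surely. □

### 4.2. Bounding the number of function evaluations

Step 2 of RCS$_{simple}$ is expensive when improving points are scarce. We now replace it with backtracking through finitely many windows.

Given a length $\ell>0$ and a shift $s\in[0,\ell)$, the *windows of generation $j$* are the intervals $s+2^{-j}\ell\,[z,z+1)$ with $z\in\mathbb Z$. We write $I_j(t)$ for the one containing $t$.

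> **Algorithm RCS**
>
> **Data.** $x_0\in X$, $p\in(0,1)$, $\ell>0$, positive integers $J$ and $B$, and
> $$q_m=\min\Big\{1,\ \frac{(1+p^2/2)^m-1}{J+1}\Big\},\qquad m\ge0 .$$
>
> **For** $k=0,1,\dots$
>
> 1. Draw $\omega_k=(i,s)$ uniformly from $\{1,\dots,n\}\times[0,\ell)$. Set $j=0$.
> 2. Draw $B$ independent uniform points of $I_j((x_k)_i)$ and discard those outside $[l_i,u_i]$. Let $m$ be the number of remaining points that precede $(x_k)_i$.
> 3. With probability $q_m$, obtain $x_{k+1}$ by replacing $(x_k)_i$ with the last of these $m$ points in the order $\prec$, and end the iteration.
> 4. If $j<J$, increase $j$ by one and go to Step 2. Otherwise set $x_{k+1}=x_k$.
>
> **End For**

Let Assumption 1 hold, and let $0<\varepsilon\le L$ and $0<r\le\min_i(u_i-l_i)$. Throughout this section we use

$$\begin{gathered}
p=\frac{\varepsilon}{25nL},\qquad \ell=\frac{pr}{4\sqrt n},\qquad B=\Big\lceil\frac{8\log(J+2)}{p^3}\Big\rceil,\qquad N=\Big\lceil\frac1{p^2}\Big(1+H+\frac{B\Delta}{L\ell}\Big)\Big\rceil,\\
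b=\Big\lceil\log_2\frac{8\sqrt nB}p\Big\rceil,\qquad K=\Big\lceil\frac{64B^2}{p^2}+\frac{2^b}p\Big(H+p^2N+\log\frac{5n}p\Big)\Big\rceil,
\end{gathered}\tag{8}$$

where $J$ is the least positive integer with $J\ge2Kb$. The quantity $2Kb$ is at most $\log^3(J+2)$ times a polynomial in $n$, $L/\varepsilon$, $\Delta/(Lr)$ and $H$. Hence $J$ exists, and $J$, $B$, $N$ are polynomially bounded in these four quantities.

Fix $\omega=(i,s)$ and a line parallel to the $i$th axis. Define

$$\mu_j(t)=\frac{|\{t'\in I_j(t)\cap[l_i,u_i]:t'\prec t\}|}{|I_j(t)|},\qquad Q(\mu)=\mathbb E\,q_{\mathrm{Bin}(B,\mu)},\qquad S_g(t)=\prod_{j<g}\big(1-Q(\mu_j(t))\big).$$

Thus $S_g(t)$ is the probability that a search from $t$ reaches generation $g$. Let $j^*$ be the generation at which the search moves. Let $j^\dagger(t)$ be the first $j\le J$ with $\mu_j(t)\ge p$. Each is set to $J+1$ if there is no such generation.

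For a search from $t_0$ and $g\le J$, the new coordinate has, on the event $j^*=g$, the density

$$\frac{S_g(t_0)}{|I_g(t_0)|}\,\psi\big(\mu_g(t),\mu_g(t_0)\big),\qquad t\in I_g(t_0)\cap[l_i,u_i],\quad t\prec t_0, \tag{9}$$

where

$$\psi(\mu',\mu)=B\sum_{m=0}^{B-1}q_{m+1}\binom{B-1}m\mu'^{\,m}(1-\mu)^{B-1-m}.$$

The function $\psi$ is nondecreasing in $\mu'$, and $\psi(\mu,\mu)\le B$.

**Lemma 4.4.** *Lemma 2.5 applies to RCS with $\tau_k=p^2$. Moreover, for a search from any $t_0$,*

$$\sum_{g\le J}S_g(t_0)\,\psi\big(\mu_g(t_0),\mu_g(t_0)\big)\le2B,\qquad \mathbb P\big(j^*>j^\dagger(t_0)\big)\le p. \tag{10}$$

**Proof.** Put $Q^+=(1+p^2/2)Q+p^2/(2J+2)$. The definition of $q_m$ gives $q_{m+1}\le(1+p^2/2)q_m+p^2/(2J+2)$. Consequently $\psi(\mu,\mu)\le BQ^+(\mu)$, and

$$\int_{\mu'}^1\psi(\mu',\mu)\,d\mu=\sum_{m<B}q_{m+1}\binom Bm\mu'^{\,m}(1-\mu')^{B-m}\le Q^+(\mu').$$

The stopping probabilities sum to one, so for every $t$

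$$\sum_{g\le J}S_g(t)\,Q^+(\mu_g(t))+S_{J+1}(t)\le1+p^2. \tag{11}$$

This proves the first inequality in (10).

If $t\prec t_0$ lie in the same window of generation $g$, then $S_g(t_0)\le S_g(t)$, because $Q$ is nondecreasing. By Lemma 2.4(i), the integral of (9) over $t_0$ is therefore at most $S_g(t)Q^+(\mu_g(t))$. The mass that does not move has density $S_{J+1}(t)$. By (11), the image of Lebesgue measure has density at most $1+p^2$, so Lemma 2.5 applies.

Finally, $q_m=1$ for $m\ge Bp/2$, by (8). Chernoff's bound gives $1-Q(p)\le e^{-Bp/8}\le p$, which proves the second inequality in (10). □

A new difficulty is that the search may fail to move where $\varphi$ oscillates below the finest window. We then have no control of $\varphi'$ at the new point. We therefore replace $\varphi'$ by an average of difference quotients over many scales.

Extend $\varphi$ continuously by constants outside $[l_i,u_i]$, and let $a_j(t)$ be the mean of $\varphi'$ on $I_j(t)$. Using the line through $x$ parallel to the $i$th axis, define

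$$A_i(x)=\frac1K\sum_{j\in\mathcal J}a_j(x_i),\qquad \mathcal J=\{Kb,(K+1)b,\dots,(2K-1)b\}.$$

This quantity depends on the shift $s$ and satisfies $|A_i|\le L$. With $W$ from Lemma 2.3, we call $x$ *regular* for $s$ if:

- (R1) $-\frac1n\sum_iA_i(x)W_i(x)\ge\sigma_r(x)/n-2pL$;
- (R2) for each $i$, at most $pK$ indices $j\in\mathcal J$ satisfy both $j<j^\dagger(x_i)$ and $|a_j(x_i)|>2pL$.

**Lemma 4.5.** *For every fixed $s$ and every $k\le N$, the iterate $x_k$ is regular with probability at least $1-p$.*

**Lemma 4.6.** *Let $I$ be a window of generation $g$, and let $E$ be an initial segment of $I\cap[l_i,u_i]$ in the order $\prec$. Then*

$$\frac1K\sum_{j\in\mathcal J,\ j\ge g}\Big|\int_E(a_j-\varphi')\Big|\le\frac{5pL}{8B}\,|I| .$$

Both lemmas are proved in the Appendix.

A second difficulty is that the end of a window may separate two crossings that should cancel. We say that $(y,\omega)$ is *cut* if, for some $g$ with $1\le g\le\min\{J,j^\dagger(y_i)\}$, the window $I_g(y_i)$ has an endpoint $e\in[l_i,u_i]\setminus\{y_i\}$ such that $\varphi<\varphi(y_i)$ strictly between $e$ and $y_i$.

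**Lemma 4.7.** *For fixed $y$ and $i$ and a uniform shift $s$, the pair $(y,\omega)$ is cut with probability at most $4p$.*

**Proof.** Consider one side of $y_i$. Let $c$ be the length of the longest feasible open interval adjacent to $y_i$ on that side on which $\varphi<\varphi(y_i)$. If $c=0$, this side causes no cut. Otherwise let $j_0\ge0$ be the least integer with $c\ge p2^{-j_0}\ell$.

With probability $1-2p$, the nearest endpoint of generation $j_0$ on this side is farther than $2p2^{-j_0}\ell$ from $y_i$. In that case $\mu_{j_0}(y_i)\ge p$, so any admissible $g$ satisfies $1\le g\le j_0$. Then $j_0\ge1$, and minimality gives $c<2p2^{-j_0}\ell$. Endpoints of generation $g$ are also endpoints of generation $j_0$, so none lies within distance $c$ on this side. Each side thus causes a cut with probability at most $2p$. □

Define the test function

$$T(y,\omega)=-A_i(y)W_i(y)-L\,\mathbf 1_{(y,\omega)\text{ is cut}}\ \in[-2L,L].$$

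The following lemma takes the place of (7).

**Lemma 4.8.** *Fix $\omega=(i,s)$ and a point $x$ that is regular for $s$. If $y$ is the result of one iteration of RCS from $x$, then*

$$\mathbb ET(y,\omega)\le10pL+\frac B{p\ell}\,\mathbb E[f(x)-f(y)] .$$

**Proof.** Write $t_0=x_i$, $t=y_i$ and $w=W_i(x)$. Since $|t-t_0|\le\ell$, replacing $W_i(y)$ by $w$ changes $T$ by at most $pL$. We split the sum defining $A_i(y)$ at $j^*$.

*1) Generations $j<j^*$.* For these, $a_j(t)=a_j(t_0)$. If $j^*\le j^\dagger(t_0)$, then by (R2) they contribute at most $3pL$ in absolute value. By (10), their expected absolute contribution is at most $4pL$. If the search does not move, all generations in $\mathcal J$ are of this kind.

*2) Generations $j\ge j^*$.* The density (9) is nondecreasing in the order $\prec$ up to $t_0$ and vanishes afterwards. Each of its superlevel sets is therefore a difference of two initial segments. Integrate Lemma 4.6 over the superlevel sets, and sum over $g$ using (10). This gives

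$$\Big|\,\mathbb E\Big[\frac1K\sum_{j\in\mathcal J,\ j\ge j^*}a_j(t)\Big]-\sum_{g\le J}\lambda_g\,\mathbb E\big[\varphi'(t)\mathbf 1_{j^*=g}\big]\Big|\le2\cdot2B\cdot\frac{5pL}{8B}\le3pL,$$

where $\lambda_g\in[0,1]$ is the fraction of indices $j\in\mathcal J$ with $j\ge g$.

*3) Cancellation.* We may assume $w\ne0$. Fix $g\le J$, put $I=I_g(t_0)$, and let $t_-\le t_+$ be the endpoints of $I\cap[l_i,u_i]$. For $c<\varphi(t_0)$, let $\rho(c)$ be the expression (9) with $\mu_g(t)$ replaced by $|\{\varphi<c\}\cap[t_-,t_+]|/|I|$. Put $\rho(c)=0$ for $c\ge\varphi(t_0)$.

On $[t_-,t_+]$ the density (9) is at least $\rho(\varphi)$ almost everywhere. By Lemma 2.4(ii), equality holds almost everywhere on $\{\varphi'\ne0\}$. Hence (2) gives

$$\mathbb E\big[-w\varphi'(t)\mathbf 1_{j^*=g}\big]=w\,\Gamma(\varphi(t_+))-w\,\Gamma(\varphi(t_-))\le\Gamma(\varphi(e)), \tag{12}$$

where $e=t_+$ if $w>0$ and $e=t_-$ if $w<0$. By Lemma 2.3(iii), $w>0$ excludes $t_+=u_i$, and $w<0$ excludes $t_-=l_i$. Thus $e$ is an endpoint of the window $I$.

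For $z\in[t_-,t_+]$, let $R(z)$ be the maximum of $\varphi$ between $e$ and $z$. Call $z\ne e$ a *record* if this maximum is attained only at $z$. The function $R$ is monotone and $L$-Lipschitz, and it equals $\varphi$ at records. At any other $z\neq e$ it is constant on a one-sided neighborhood, so $R'=0$ almost everywhere off the records. Its range runs from $\varphi(e)$ to at least $\varphi(t_0)$. Therefore

$$\Gamma(\varphi(e))=\int_{t_-}^{t_+}\rho(R)\,|R'|\le L\,\mathbb P(j^*=g,\ t\text{ is a record}). \tag{13}$$

Suppose that $1\le j^*=g\le j^\dagger(t_0)$. Then $\mu_j(t)\le\mu_j(t_0)<p$ for all $j<g$, so $j^\dagger(t)\ge g$. If $t$ is also a record, then $(y,\omega)$ is cut. By (10) and (13), the right sides of (12) for $g\ge1$ sum to at most

$$L\,\mathbb P\big((y,\omega)\text{ is cut}\big)+pL .$$

For $g=0$, put $\zeta=pL\ell/B$. Since $\rho\le B/\ell$, the levels above $\varphi(t_0)-\zeta$ contribute at most $pL$ to $\Gamma(\varphi(e))$. By the argument for (13), the remaining levels contribute at most

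$$L\,\mathbb P\big(f(y)\le f(x)-\zeta\big)\le\frac B{p\ell}\,\mathbb E[f(x)-f(y)] .$$

The cut probability cancels against the second term of $T$. The other errors add up to $(1+4+3+1+1)pL=10pL$. □

We are now in a position to prove the main result of the paper.

**Proposition 4.9.** *Let $f$ be $L$-Lipschitz on $X$ and let Assumption 1 hold. Let $0<\varepsilon\le L$ and $0<r\le\min_i(u_i-l_i)$. With the parameters (8), Algorithm RCS satisfies $f(x_{k+1})\le f(x_k)$ for all $k$, and*

$$\frac1N\sum_{k=1}^N\mathbb E\sigma_r(x_k)\le\varepsilon .$$

*These $N$ iterations use at most $1+N(J+1)B$ function evaluations, all at feasible points. This number is bounded by a polynomial in $n$, $L/\varepsilon$, $\Delta/(Lr)$ and $H$.*

**Proof.** Monotonicity and the evaluation count follow from the algorithm and (8).

Let $k<N$. Since $x_k$ and $\omega_k$ are independent, Lemmas 4.5 and 4.8 give

$$\mathbb ET(x_{k+1},\omega_k)\le11pL+\frac{B\Delta_k}{p\ell}.$$

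Let $\omega'$ have the law of $\omega_k$ and be independent of $x_{k+1}$. By (R1), Lemma 4.5 and Lemma 4.7,

$$\mathbb ET(x_{k+1},\omega')\ge\frac1n\mathbb E\sigma_r(x_{k+1})-2pL-2pL-4pL .$$

By Pinsker's inequality, the laws of $(x_{k+1},\omega_k)$ and $(x_{k+1},\omega')$ are within $\sqrt{\iota_k/2}$ in total variation. The range of $T$ has length at most $3L$, so

$$\frac1n\mathbb E\sigma_r(x_{k+1})\le19pL+\frac{B\Delta_k}{p\ell}+3L\sqrt{\iota_k/2}.$$

By Lemmas 2.5 and 4.4, the mean of the $\iota_k$ is at most $H/N+p^2\le2p^2$. By (8), $B\Delta/(p\ell N)\le pL$. Averaging over $k$ and using the concavity of the square root, we conclude that

$$\frac1N\sum_{k=1}^N\mathbb E\sigma_r(x_k)\le23npL\le\varepsilon .\qquad\square$$

## 5. Conclusions

With uniform random directions and no improvement step, the linesearch algorithms of [6] can take exponentially many iterations on a norm, from a whole ball of starting points. Neither descent nor directions chosen independently of $f$ force this cost. From a randomly perturbed start, coordinate directions with a reluctant steplength reach approximate stationarity on every Lipschitz function, in expectation, with polynomially many evaluations.

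The results have three limits. The lower bound does not cover the Halton and Sobol directions, or the additional orthogonal searches, used in the codes of [6]. Proposition 4.3 provides a stationary limit point but does not show that all limit points are stationary. Finally, the polynomial in Proposition 4.9 is far too large for practical use, and we do not know its best possible degree.

## A. Difference quotients over many scales

**Proof of Lemma 4.5.** Fix $s$, and call a product of $n$ windows of generation $j$ a *cube* of generation $j$. The points whose cube of generation $Kb$ is not contained in $X$ have relative volume at most $2n2^{-Kb}\ell/r\le2n2^{-Kb}$. Let $x$ be uniform in one of the cubes of generation $Kb$ contained in $X$.

*Condition (R1).* For $j\in\mathcal J$, let $G_j(x)$ be the mean of $\nabla f$ on the cube of generation $j$ containing $x$. This cube has diameter at most $r/4$, so Lemma 2.3(ii) gives

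$$-G_j(x)^\top W(x)\ge\sigma_r(x).$$

Fix $i$ and put $\xi_j(x)=a_j(x_i)-(G_j(x))_i$, where $a_j$ is computed on the line through $x$. By Fubini's theorem, $\xi_j$ has mean zero on each cube of generation $j$. Let $\tilde\xi_j$ be obtained by averaging $\xi_j$ on cubes of generation $j+b$. Then $\{\tilde\xi_j\}_{j\in\mathcal J}$ is a martingale difference sequence bounded by $2L$.

Since $a_j$ is a difference quotient across a cube of generation $j$, we have $|\xi_j-\tilde\xi_j|\le2L\sqrt n\,2^{-b}\le pL$. The Azuma–Hoeffding inequality therefore gives

$$\mathbb P\Big(\Big|\frac1K\sum_{j\in\mathcal J}\xi_j\Big|>2pL\Big)\le2e^{-p^2K/8}.$$

If this event occurs for no $i$, then (R1) holds.

*Condition (R2).* Fix $i$, condition on the other coordinates, and reveal the windows containing $x_i$ in order of generation. Suppose that $I=I_j(x_i)$, with $j\in\mathcal J$, has $|a_j|>2pL$. Let $c$ be the mean of the values of $\varphi$ at the two ends of $I$. By Lipschitz continuity, $\varphi<c$ within distance $p|I|$ of one end, and $\varphi>c$ within distance $p|I|$ of the other.

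Hence every point in the window of generation $j+b$ at the latter end has $\mu_j\ge p$, and so $j^\dagger\le j$. Given $I$, the point $x_i$ falls in that window with probability $2^{-b}$. Failure of (R2) for this $i$ requires avoiding such a window more than $pK$ times in succession. This has probability at most $(1-2^{-b})^{pK}$.

Since $2^{-b}\le p/8$, the points that are not regular have relative volume at most

$$2n2^{-Kb}+2ne^{-p^2K/8}+ne^{-2^{-b}pK}\le5ne^{-2^{-b}pK}\le p\,e^{-H-p^2N},$$

by (8). By Lemmas 2.5 and 4.4, the law of $x_k$ is at most $e^{H+p^2N}\pi$ for $k\le N$. The claim follows. □

**Proof of Lemma 4.6.** There is a level $c$ such that, within $I\cap[l_i,u_i]$, we have $\{\varphi<c\}\subseteq E\subseteq\{\varphi\le c\}$. Let $\varphi_j$ be the piecewise linear interpolant of $\varphi$ at the endpoints of generation $j$, so that $\varphi_j'=a_j$.

Let $I'\subseteq I\cap[l_i,u_i]$ be a window of generation $j\ge g$, and put $\beta=\sup_{I'}|\varphi-\varphi_j|$. The functions $\min\{\varphi,c\}$ and $\min\{\varphi_j,c\}$ agree at the ends of $I'$. Therefore

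$$\int_{E\cap I'}\varphi'=a_j\,|\{\varphi_j<c\}\cap I'| .$$

Within $I'$, the sets $E$ and $\{\varphi_j<c\}$ differ only where $|\varphi_j-c|\le\beta$. If $a_j\ne0$, that set has length at most $2\beta/|a_j|$. In all cases,

$$\Big|\int_{E\cap I'}(a_j-\varphi')\Big|\le2\beta\le2\int_{I'}|a_{j+b}-a_j|+2^{1-b}L|I'|,$$

where the last inequality follows by comparing both $\varphi$ and $\varphi_j$ with $\varphi_{j+b}$.

Since $\ell<u_i-l_i$, at most one window of generation $j$ in $I$ straddles a bound. It contributes at most $2L2^{g-j}|I|$, and these terms sum over $j\ge g$ to at most $4L|I|$.

The functions $a_{j+b}-a_j$, for $j\in\mathcal J$ with $j\ge g$, are orthogonal martingale increments on $I$. Their squared $L^2(I)$ norms thus sum to at most $L^2|I|$. By the Cauchy–Schwarz inequality, the left side of the lemma is at most

$$L|I|\big(2K^{-1/2}+2^{1-b}+4/K\big).$$

By (8), each of $K^{-1/2}$, $2^{-b}$ and $4/K$ is at most $p/(8B)$. This gives the stated bound. □
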